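# The Price of the Polyak–Łojasiewicz Condition in Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of flow matching that avoid empirical risk minimization often assume the Polyak–Łojasiewicz (PL) condition and take its constants as given. We ask whether one velocity model can satisfy this condition for every data distribution on $[0,1]^d$, and how well conditioned such a model can be. Let $d\ge2$, and consider all models, of any size and any nonlinearity, that approximate every velocity field to squared error $\epsilon^2$. When the loss is smooth at each time, the best possible ratio of the smoothness constant to the PL constant is $(\Theta(d/\epsilon^2))^{d+1}$. An affine model attains this order. The lower bound needs the PL inequality only where the loss equals $2\epsilon^2$, and only for a family of densities with $d^2+d+1$ parameters. That family can be learned from polynomially many samples, yet it also forces the ratio of gradient variance to PL constant to be exponential in $d$. The main idea is to perturb a density in a way that changes its velocity field near the terminal time while its effect on the gradient cancels.

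## 1 Introduction

Flow matching (Lipman et al., 2023) fits a velocity field by least squares and generates samples by integrating it. Statistical guarantees for the method usually assume that the empirical loss is minimized exactly. Gaur et al. (2025) replace this assumption by conditions on the population loss: a PL inequality, smoothness, bounded gradient variance and a small approximation error. They then analyze stochastic gradient descent (SGD) directly and report a sample complexity with no exponential dependence on the dimension.

These conditions involve both the model and the data, but the model is chosen before the data distribution is known. It must therefore satisfy them for a whole class of distributions at once. This raises the following question.

*Can a single velocity model be accurate, smooth and PL for every data distribution on the cube, and what is the smallest condition number it can have?*

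Counting parameters does not settle this. A linear model with orthonormal features is perfectly conditioned for one input distribution, however many features it has. A nonlinear model might also adapt its geometry to the data as it trains.

We show that such models exist and determine their optimal condition number up to the base of the exponential. Our contributions are as follows.

- **A sharp condition number.** For the smoothness assumption of Gaur et al. (2025), the answer is $(\Theta(d/\epsilon^2))^{d+1}$, with absolute constants. For a weaker smoothness assumption, the exponent is exactly $d$.
- **Affine models are optimal.** The lower bound covers every parametrization, and an explicit affine model matches it.
- **The obstruction is local and parametric.** It persists if the PL inequality is required only at nearly optimal parameters, and only for a family that is learnable from $O(d^2\log d)$ samples at fixed error per coordinate.

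### 1.1 Related Work

**Guarantees for flow matching.** Benton et al. (2024a) convert velocity error into Wasserstein error, and Zhou and Liu (2025) analyze the empirical risk minimizer. He et al. (2026) study gradient descent for two-layer networks. The closest work is Gaur et al. (2025), whose population assumptions we examine. Its later version (Gaur et al., 2026) assumes a proximal PL condition for the empirical loss and allows the constants to depend on the dimension. We know of no earlier result that determines how these constants must scale.

**The PL condition and limits of gradient methods.** Karimi et al. (2016) develop the convergence theory under the PL condition. Liu et al. (2022) verify a local form of it for wide networks on a fixed training set. Nearly orthogonal targets are known to produce small gradients (Blum et al., 1994; Shalev-Shwartz et al., 2017), and our use of pairwise independence comes from that literature. Karchmer and Malach (2025) relate distribution-free gradient learning to random features in supervised problems. The new ingredients here are a smoothing estimate that gives the exact exponent and a matching construction.

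## 2 Preliminaries and Problem Formulation

Throughout, $d\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line. We do not optimize them.

**Gaussian probability path.** Let $P$ be a distribution on $[0,1]^d$. For independent $z\sim P$ and $\xi\sim\mathcal N(0,I_d)$, put $X_t=tz+(1-t)\xi$. The conditional velocity is $(z-X_t)/(1-t)=z-\xi$.

A velocity field is a measurable map $u(x,t)\in\mathbb R^d$. Gaur et al. (2025) also list $z$ as an input. We omit it, as their later version does, because $z$ is unavailable during sampling. For an interval $I\subseteq[0,1]$, define

$$
\ell_t(u,z)=\mathbb E_\xi\|u(X_t,t)-(z-\xi)\|^2,\qquad 
\mathcal C_P^I(u)=\int_I\int \ell_t(u,z)\,P(dz)\,dt .
$$

The training loss $\mathcal C_P=\mathcal C_P^{[0,1]}$ is linear in $P$. It is minimized by $u^P(x,t)=\mathbb E[z-\xi\mid X_t=x]$, with minimum value $V(P)$. The velocity estimation loss is

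$$
\mathcal L_P(u)=\mathcal C_P(u)-V(P)=\int_0^1\mathbb E\|u(X_t,t)-u^P(X_t,t)\|^2dt .
$$

Since $\mathbb E\|z-\xi\|^2\le2d$,

$$
\mathcal C_P^I(u)\le 2d|I|+\mathcal L_P(u). \tag{1}
$$

**An entropy formula.** Let $H$ denote differential entropy, and let $\gamma_\tau=\mathcal N(0,\tau^2I_d)$. Write $\mathrm{mmse}(s)=\mathbb E\|z-\mathbb E[z\mid sz+\xi]\|^2$. The substitution $s=t/(1-t)$ gives $V(P)=\int_0^\infty\mathrm{mmse}(s)\,ds$, the integrated risk studied by Zadik (2026).

Guo et al. (2005) prove that the mutual information between $z$ and $sz+\xi$ has derivative $s\,\mathrm{mmse}(s)$ in $s$. Tonelli's theorem, with $\tau=1/s$, then gives

$$
V(P)=\int_0^\infty\big[H(P*\gamma_\tau)-H(\gamma_\tau)\big]\,d\tau . \tag{2}
$$

**Problem statement.** A *model* is any family of velocity fields $(u^\theta)_{\theta\in\mathbb R^p}$, with $p$ arbitrary. We write $\mathcal L_P(\theta)$ for $\mathcal L_P(u^\theta)$, and likewise for $\mathcal C_P^I$. We seek the best constants with which one model can satisfy the next three assumptions for all absolutely continuous $P$.

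## 3 Our Approach

**Assumption 3.1 (PL condition).** For all $\theta$,

$$
\tfrac12\|\nabla\mathcal L_P(\theta)\|^2\ge\mu\big(\mathcal L_P(\theta)-\min\mathcal L_P\big).
$$

This is the form used in the SGD analysis of Gaur et al. (2025).

**Assumption 3.2 (Smoothness of order $\beta\in[0,1]$).** For every interval $I$, the function $\mathcal C_P^I$ is finite and has an $\alpha|I|^\beta$-Lipschitz gradient.

Gaur et al. (2025) require the loss to be $\alpha$-smooth at every time, which gives $\beta=1$. The weakest case is $\beta=0$. If the loss at each time is convex in $\theta$, that case is equivalent to ordinary $\alpha$-smoothness of $\mathcal L_P$.

**Assumption 3.3 (Approximation error).** The minimum of $\mathcal L_P$ over $\theta$ is attained and is at most $\epsilon^2$.

Let $\kappa_\beta(d,\epsilon)$ be the infimum of $\alpha/\mu$ over all models that satisfy the three assumptions, with the same constants, for every absolutely continuous $P$ on $[0,1]^d$.

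To bound $\mu$ from above, we start from a parameter that is optimal for a base density. We then perturb the density so that this parameter becomes suboptimal while its gradient stays small.

**The family of perturbations.** Let $c_0=e^{-7}/15$, assume $\epsilon^2\le c_0d/2$, and set

$$
m=\Big\lfloor\frac{c_0d}{2\epsilon^2}\Big\rfloor,\qquad N=m^d,\qquad h=\frac1{4m},\qquad r=\frac{c_0}{m}.
$$

Then

$$
m\ge\frac{c_0d}{4\epsilon^2},\qquad 2\epsilon^2\le dr,\qquad r\le h/2. \tag{3}
$$

Divide $[3/8,5/8]^d$ into $N$ cells of side $h$. Index them by $v\in\{0,\dots,m-1\}^d$, and denote their centers by $z_v$. For a phase vector $\phi$, let $\rho_{v,\phi}$ be the law of

$$
z_v+\frac h2\Big(\cos\big(\phi_i+2\pi k_i/3\big)\Big)_{i\le d}+\zeta , \tag{4}
$$

where $k$ and $\zeta$ are independent and uniform on $\{0,1,2\}^d$ and $[-r,r]^d$. Let $\bar\rho_v$ be the average of $\rho_{v,\phi}$ over uniform phases.

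For $S=(A,a)\in[0,2\pi)^{d\times d}\times[0,2\pi)^d$ and $s\in[0,1]$, put $\phi_v=Av+a\pmod{2\pi}$ and define

$$
\rho_S=\frac1N\sum_v\rho_{v,\phi_v},\qquad 
\bar\rho=\frac1N\sum_v\bar\rho_v,\qquad 
P_*=\frac{U+\bar\rho}2,\qquad 
P_{S,s}=P_*+\frac s2(\rho_S-\bar\rho).
$$

Here $U$ is the uniform distribution on $[0,1]^d$. The family $\mathcal F=\{P_{S,s}\}$ has $d^2+d+1$ parameters, and its densities lie between $1/2$ and $C^d$ on the cube.

From now on, $S$ is uniformly random. The phases $\phi_v$ are then uniform and pairwise independent. Indeed, for $v\ne v'$ the difference $A(v-v')$ is uniform modulo $2\pi$, and the shift $a$ makes $\phi_v$ uniform independently of it.

## 4 Theoretical Results

**Theorem 4.1.** *For $d\ge2$, $\beta\in[0,1]$ and $0<\epsilon^2\le cd$,*

$$
\Big(\frac{c\,d}{\epsilon^2}\Big)^{d+\beta}\le\kappa_\beta(d,\epsilon)\le\Big(\frac{C\,d}{\epsilon^2}\Big)^{d+\beta}.
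$$

*One model, affine in $\theta$, attains the upper bound for all $\beta$.*

The lower bound holds under much weaker hypotheses.

**Theorem 4.2.** *Suppose that for every $P\in\mathcal F$ the loss $\mathcal L_P$ is differentiable, Assumption 3.3 holds, and the PL inequality holds at the points where $\mathcal L_P(\theta)=2\epsilon^2$.*

*(a) If Assumption 3.2 holds for all bounded densities, then $\alpha/\mu\ge(cd/\epsilon^2)^{d+\beta}$.*

*(b) If only the full loss $\mathcal L_P$ is assumed $\alpha$-smooth, again for all bounded densities, then $\alpha/\mu\ge(cd/\epsilon^2)^{d-1}$.*

*(c) Suppose that a stochastic gradient, computed from one data point and independent randomness, is unbiased with variance at most $\sigma^2$ for every $P\in\mathcal F$. Then $\sigma^2/\mu\ge\epsilon^2(cd/\epsilon^2)^d$. No smoothness is needed.*

The $O(1/n)$ bound for SGD in Gaur et al. (2025) has a leading constant of order at least $\alpha\sigma^2/\mu^2\ge\sigma^2/\mu$. By (c), that bound cannot certify error $\epsilon^2$ throughout $\mathcal F$ in fewer than $(cd/\epsilon^2)^d$ steps, whatever the architecture.

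The first two lemmas control the two sides of the PL inequality.

**Lemma 4.1 (Loss gap).** *Let $u$ be any velocity field and $\mathcal E$ any event with $\Pr(\mathcal E)\ge1/2$. Then some $S\in\mathcal E$ satisfies $\mathcal L_{P_{S,1}}(u)\ge2\epsilon^2$.*

**Proof Outline.** Each $\rho_S$ is concentrated near few points, whereas their average is spread out. At noise levels below $r$, the entropies differ by order $d$. Formula (2) turns this into a loss of at least $dr$. See Appendix A.

**Lemma 4.2 (Gradient size).** *Let $\theta_0$ minimize $\mathcal L_{P_*}$, and put $B=\mathbb E_S\|\nabla\mathcal L_{P_{S,1}}(\theta_0)\|^2$. In cases (a), (b) and (c) of Theorem 4.2, respectively,*

$$
B\le C^d\alpha\,m^{-d-1-\beta},\qquad B\le\frac{3\alpha d}{N},\qquad B\le\frac{\sigma^2}{2N}.
$$

**Proof Outline.** Pairwise independence gives the factor $1/N$. The first two moments of (4) do not depend on the phase, so a cell affects the loss at time $t$ only at order $(h/(1-t))^3$. Nonnegativity and smoothness transfer this estimate from the loss to its gradient. See Appendix B.

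The third lemma gives the matching model.

**Lemma 4.3 (An affine model).** *For $h=2^{-J}$ with $J\ge2$, there is an affine model with the following properties for every distribution $P$ on $[0,1]^d$.*

1. *$\mathcal L_P$ is $\lambda$-strongly convex, where $\lambda=h(h/9)^d$.*
2. *Every $\mathcal C_P^I$ is $12\min(|I|,h)$-smooth, and the loss at each time is $8$-smooth.*
3. *$\min\mathcal L_P\le Cdh$.*

**Proof Outline.** The model stores a lookup table at each point of a time grid. At other times it adds noise to return to the preceding grid point. A short initial window exposes all parameters to nearly pure noise, which acts as weight decay inside the field. See Appendix C.

Finally, the lower bound does not come from statistical complexity.

**Lemma 4.4 (Learning the family).** *There is an estimator $\hat u$ that uses $Cd^2(d/\epsilon^2)^4\log(d^2/\epsilon^2)$ samples and satisfies $\mathbb E\,\mathcal L_P(\hat u)\le\epsilon^2$ for all $P\in\mathcal F$.*

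**Proof Outline.** Select a density from a finite net of $\mathcal F$ and truncate its velocity field. See Appendix D.

Appendix E combines the lemmas to prove both theorems.

## 5 Conclusion

A flow matching model can be accurate, smooth and PL for all data on the cube. Its condition number must then be exponential in the dimension, and nonlinear models improve on affine ones by at most a factor $C^d$. The same cost already arises for a small parametric family and for parameters close to optimal.

Three limitations remain. If only the full loss is smooth, our bounds leave the exponent between $d-1$ and $d$. The affine model is not claimed to have bounded gradient variance on all of $\mathbb R^p$ or a small spatial Lipschitz constant. The lower bounds also do not exclude well-conditioned models for classes that omit $\mathcal F$.

# Appendix

## A Proof of Lemma 4.1

Write $\mathbb E_{\mathcal E}$ for expectation given $\mathcal E$, and put $P_{\mathcal E}=\mathbb E_{\mathcal E}P_{S,1}$. By linearity, $\mathbb E_{\mathcal E}\,\mathcal C_{P_{S,1}}(u)=\mathcal C_{P_{\mathcal E}}(u)\ge V(P_{\mathcal E})$. Formula (2) therefore gives

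$$
\mathbb E_{\mathcal E}\,\mathcal L_{P_{S,1}}(u)\ge\int_0^\infty\big[H(P_{\mathcal E}*\gamma_\tau)-\mathbb E_{\mathcal E}H(P_{S,1}*\gamma_\tau)\big]\,d\tau . \tag{5}
$$

The integrand is nonnegative by concavity of entropy. We show that it is at least $d$ for $\tau\le r$.

**Each perturbation has small entropy.** The measure $\rho_S*\gamma_\tau$ is the law of a variable with at most $(3m)^d$ values plus independent noise of covariance $(r^2/3+\tau^2)I_d$. For $\tau\le r$,

$$
H(\rho_S*\gamma_\tau)\le d\log(3m)+\frac d2\log\frac{8\pi e\,r^2}{3}\le d\log(15mr)=-7d .
$$

**Their average has large entropy.** Remove $\zeta$ from (4). Let $q$ be the average of the resulting measures over $v$ and $S$, and let $q_{\mathcal E}$ be the same average conditioned on $\mathcal E$. Then $q_{\mathcal E}\le2q$.

The density $q$ is a product. Each factor consists of $m$ rescaled copies of the arcsine density $w(x)=1/(\pi\sqrt{x(1-x)})$, on intervals of total length $1/4$. Since $\int_0^1w^{3/2}=\pi^{-2}\Gamma(1/4)^2<3/2$,

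$$
\int q^{3/2}=\Big(2\int_0^1w^{3/2}\Big)^d\le3^d .
$$

Jensen's inequality gives

$$
-H(q_{\mathcal E})\le2\log\int q_{\mathcal E}^{3/2}\le3\log2+2d\log3\le4d .
$$

Convolution does not decrease entropy, so $H\big((\mathbb E_{\mathcal E}\rho_S)*\gamma_\tau\big)\ge-4d$.

**Combining the bounds.** We have $P_{S,1}=(U+\rho_S)/2$. The entropy of an equal mixture of two laws exceeds their average entropy by an amount between $0$ and $\log2$. The terms involving $U$ thus cancel in (5), and for $\tau\le r$ the integrand is at least

$$
\tfrac12(7d-4d)-\log2\ge d .
$$

By (3), the left side of (5) is at least $dr\ge2\epsilon^2$. Some $S\in\mathcal E$ attains this value or more. ∎

## B Proof of Lemma 4.2

We have $\nabla\mathcal L_{P_*}(\theta_0)=0$. In cases (a) and (b), linearity gives

$$
\nabla\mathcal L_{P_{S,1}}(\theta_0)=\frac1{2N}\sum_vG_v,\qquad 
G_v=\nabla\mathcal C_{\rho_{v,\phi_v}}(\theta_0)-\nabla\mathcal C_{\bar\rho_v}(\theta_0).
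$$

Uniform smoothness makes difference quotients converge uniformly in the phase, so $\mathbb EG_v=0$.

In case (c), let $g(z)$ be the conditional mean of the stochastic gradient at $\theta_0$, given the data point $z$. The same representation then holds with $G_v=\int g\,d(\rho_{v,\phi_v}-\bar\rho_v)$, which is again centered.

In every case, $G_v$ depends on $S$ only through $\phi_v$. Pairwise independence gives

$$
B=\frac1{4N}\cdot\frac1N\sum_v\mathbb E\|G_v\|^2 . \tag{6}
$$

**Case (c).** Jensen's inequality gives $\mathbb E\|G_v\|^2\le\int\|g\|^2d\bar\rho_v$. The average over $v$ is at most $2\int\|g\|^2dP_*$. The stochastic gradient has mean zero under $P_*$, so this is at most $2\sigma^2$. Now apply (6).

**Case (b).** By Lemma F.1,

$$
\mathbb E\|G_v\|^2\le\mathbb E\|\nabla\mathcal C_{\rho_{v,\phi_v}}(\theta_0)\|^2\le2\alpha\,\mathcal C_{\bar\rho_v}(\theta_0).
$$

By (1), the average over $v$ is at most $4\alpha\,\mathcal C_{P_*}(\theta_0)\le4\alpha(2d+\epsilon^2)\le12\alpha d$. Now apply (6).

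**Case (a).** Partition $[0,1]$ into the finitely many nonempty intervals among

$$
I_0=\{t:1-t\le4h\},\qquad I_j=\{t:2^{j+1}h<1-t\le2^{j+2}h\}\quad(j\ge1).
$$

For $j\ge1$, put $b_j=2^{j-1}h$. Then $b_j<(1-t)/4$ on $I_j$.

Let $Q_v$ be the cube of side $2h$ centered at $z_v$. It lies in $[1/4,3/4]^d$. Let $\nu_{v,0}$ be uniform on $Q_v$. For $j\ge1$, let $\nu_{v,j}$ be the average of the $2d$ uniform distributions on the cubes $Q_v\pm b_je_i$. All these measures are supported in $[0,1]^d$.

*Step 1: one cell has little effect on the loss.* Fix $v$ and $\phi$, and define

$$
D_j=\mathcal C^{I_j}_{\rho_{v,\phi}}-\mathcal C^{I_j}_{\bar\rho_v},\qquad 
\Lambda_{v,j}=|I_j|+\mathcal C^{I_j}_{\nu_{v,j}},\qquad 
\eta_j=52\,d\,(h/r)^d\,8^{-j}.
$$

We claim that

$$
|D_j(\theta)|\le\eta_j\Lambda_{v,j}(\theta)\quad\text{for all }\theta. \tag{7}
$$

Any point of the cell plus $\zeta$ has a density supported in $Q_v$ and bounded by $(2r)^{-d}$. Its law, and any mixture of such laws, is therefore at most $(h/r)^d\nu_{v,0}$. This proves (7) for $j=0$.

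For $j\ge1$, fix $\theta$ and put $f=\ell_t(u^\theta,\cdot)$. Since $\mathcal C_U(\theta)$ is finite, Lemma F.2 applies to $f$ for almost every $t\in I_j$.

For every phase, the three values $\cos(\phi_i+2\pi k/3)$ have mean $0$ and second moment $1/2$. So does their average over the phase. Suppose two distributions on an interval $T$ of length $h$ have the same first two moments. Taylor's formula at the midpoint shows that their integrals of a function $F$ differ by at most

$$
\frac{h^2}{4}\int_T|F'''|=\frac{h^3}4\cdot\frac1h\int_T|F'''| .
$$

Condition on $\zeta$, and replace the coordinates of $\rho_{v,\phi}$ by those of $\bar\rho_v$ one at a time. Each remainder is an average over a point of the cell plus $\zeta$. The density bound above and Lemma F.2 give

$$
\begin{aligned}
\Big|\int f\,d(\rho_{v,\phi}-\bar\rho_v)\Big|
&\le\frac{h^3}4\Big(\frac hr\Big)^d\sum_{i=1}^d\int|\partial_i^3f|\,d\nu_{v,0}\\
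&\le\frac{h^3}4\Big(\frac hr\Big)^d\frac{26d}{b_j^3}\Big(1+\int f\,d\nu_{v,j}\Big).
\end{aligned}
$$

The coefficient in the last line equals $\eta_j$. Integrating over $I_j$ proves (7).

*Step 2: transfer to gradients.* By (7), both functions $\eta_j\Lambda_{v,j}\pm D_j$ lie between $0$ and $2\eta_j\Lambda_{v,j}$. Both are $(\eta_j+2)\alpha|I_j|^\beta$-smooth. Their half-difference is $D_j$, so Lemma F.1 gives

$$
\|\nabla D_j(\theta_0)\|^2\le4\alpha|I_j|^\beta\,\eta_j(\eta_j+2)\,\Lambda_{v,j}(\theta_0)
\le C^d\alpha h^\beta\,4^{-j}\Lambda_{v,j}(\theta_0). \tag{8}
$$

The last step uses $|I_j|\le2^{j+2}h$ and the fact that $h/r$ is an absolute constant.

*Step 3: sum over cells and times.* Almost every point lies in at most $2^d$ of the cubes $Q_v$. Thus $N^{-1}\sum_v\nu_{v,j}$ has density at most $2^d/(N(2h)^d)=4^d$, and so is at most $2\cdot4^dP_*$. Using (1) and $\epsilon^2\le dh$, we obtain

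$$
\frac1N\sum_v\Lambda_{v,j}(\theta_0)\le|I_j|+2\cdot4^d\big(2d|I_j|+\epsilon^2\big)\le C^d\,2^jh .
$$

By (8), the mean of $\|\nabla D_j(\theta_0)\|^2$ over cells and phases is at most $C^d\alpha h^{1+\beta}2^{-j}$. Since $G_v=\sum_j\nabla D_j(\theta_0)$, Minkowski's inequality yields

$$
\frac1N\sum_v\mathbb E\|G_v\|^2\le C^d\alpha h^{1+\beta}\Big(\sum_{j\ge0}2^{-j/2}\Big)^2 .
$$

Substitute this into (6), with $N=m^d$ and $h=1/(4m)$. ∎

## C Proof of Lemma 4.3

In this appendix, $h=2^{-J}$ is unrelated to the cell size in Section 3.

**Time grid.** For $0\le j<J$, divide the block $\{t:2^jh<1-t\le2^{j+1}h\}$ into $\lceil2^{5j/4}\rceil$ equal intervals $T_k=[t_k,t_k+\Delta_j)$. Then $\Delta_j\le2^{-j/4}h$, and the intervals cover $[0,1-h)$. On each of them, $(1-t_k)/(1-t)\le2$.

**Tables.** Let $R_j=2^{j/8}\sqrt d$, and tile $\mathbb R^d$ by cubes of diameter $h^4/d$. For $T_k$ in block $j$, define

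$$
f_k(x)=(2^jh)^{d/2}\sum_Q|Q|^{-1/2}\,\theta_{k,Q}\,\mathbf 1_Q(x),\qquad\theta_{k,Q}\in\mathbb R^d .
$$

The sum runs over the cubes contained in the ball of radius $2R_j$ about the origin. Collect the coefficients of $f_k$ in $\theta_k$, and all coefficients in $\theta\in\mathbb R^p$.

We have $\int\|f_k\|^2=(2^jh)^d\|\theta_k\|^2$. For every $P$, the density of $X_{t_k}$ is at most $(2^jh)^{-d}$. Hence

$$
\mathbb E\|f_k(X_{t_k})\|^2\le\|\theta_k\|^2 . \tag{9}
$$

**The model.** For $t\in T_k$ with $t\ge h$, take an independent standard Gaussian $\xi'$ and set

$$
\tilde x=\frac{t_k}tx+\Big((1-t_k)^2-\frac{t_k^2}{t^2}(1-t)^2\Big)^{1/2}\xi',\qquad 
u^\theta(x,t)=\frac{\mathbb E_{\xi'}[\tilde x+(1-t_k)f_k(\tilde x)]-x}{1-t}.
$$

When $x=X_t$, the pair $(z,\tilde x)$ has the law of $(z,X_{t_k})$.

For $t\ge1-h$, set $u^\theta=0$. For $t<h$, enumerate the scalar coordinates of $\theta$ as $\theta^{(1)},\dots,\theta^{(p)}$ and set

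$$
u^\theta(x,t)=\sqrt{2\lambda/h}\;\sum_{i=1}^p\theta^{(i)}\cos(2\pi ix_1)\,e_1 .
$$

This model is affine in $\theta$ and does not depend on $P$.

**Curvature.** For $t<h$, the first coordinate of $X_t$ contains independent Gaussian noise of standard deviation at least $3/4$. Its density modulo $1$ differs from $1$ by at most $2\sum_{n\ge1}e^{-9\pi^2n^2/8}<1/2$. Orthogonality of the cosines gives

$$
\frac\lambda{2h}\|\theta\|^2\le\mathbb E\|u^\theta(X_t,t)\|^2\le\frac{2\lambda}h\|\theta\|^2 . \tag{10}
$$

The initial window therefore contributes at least $\lambda I$ to the Hessian of $\mathcal L_P$. All other contributions are positive semidefinite, which proves property 1.

For $t\in T_k$ with $t\ge h$, Jensen's inequality and (9) bound the quadratic part of the loss by $4\|\theta_k\|^2$. Distinct intervals use distinct blocks $\theta_k$, and each interval has length at most $h$. Together with (10) and $\lambda\le h$, this proves property 2.

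**Time discretization.** Put

$$
M(t)=\mathbb E\|z-\mathbb E[z\mid X_t]\|^2,\qquad 
E_k=\mathbb E\|f_k(X_{t_k})-u^P(X_{t_k},t_k)\|^2 .
$$

Since $z=X_t+(1-t)(z-\xi)$, the minimum loss at time $t$ is $M(t)/(1-t)^2\le2d$. The function $M$ is nonincreasing, because an earlier observation can be simulated from a later one as above.

For $t\in T_k$ with $t\ge h$, Jensen's inequality gives

$$
\int\ell_t(u^\theta,z)\,P(dz)
\le\frac{\mathbb E\|X_{t_k}+(1-t_k)f_k(X_{t_k})-z\|^2}{(1-t)^2}
=\frac{M(t_k)+(1-t_k)^2E_k}{(1-t)^2}.
$$

The excess loss at time $t$ is thus at most

$$
\frac{M(t_k)-M(t)}{(1-t)^2}+4E_k . \tag{11}
$$

The first term telescopes, as in diffusion discretization arguments such as Benton et al. (2024b). Its integral over block $j$ is at most

$$
\frac{\Delta_j\,M(1-2^{j+1}h)}{(2^jh)^2}\le8d\Delta_j .
$$

The sum over $j$ is at most $Cdh$.

**A comparison parameter.** The Jacobian of $u^P(\cdot,t)$ is

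$$
\frac1{1-t}\Big(\frac t{(1-t)^2}\operatorname{Cov}(z\mid X_t=x)-I\Big).
$$

The covariance has norm at most $d/4$, so $u^P(\cdot,t_k)$ is $(d/h^3)$-Lipschitz. It therefore varies by at most $h$ on each cube.

On each cube of the table, set $f_k$ equal to the value of $u^P(\cdot,t_k)$ at the center if that value has norm at most $2R_j$. Otherwise set $f_k=0$ on the cube.

If $\|x\|\le R_j$ and $\|u^P(x,t_k)\|\le R_j$, the error at $x$ is at most $h$. At all other points it is at most $\max(h,\|u^P(x,t_k)\|)$. By Jensen's inequality and Gaussian moment bounds, both $\|X_{t_k}\|$ and $\|u^P(X_{t_k},t_k)\|$ have twelfth moments at most $Cd^6$. Hence

$$
E_k\le h^2+R_j^{-10}\,\mathbb E\big[\|u^P\|^2\big(\|u^P\|^{10}+\|X_{t_k}\|^{10}\big)\big]\le h^2+Cd\,2^{-5j/4}.
$$

Block $j$ has length $2^jh$. The second term of (11) therefore also integrates to at most $Cdh$.

A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$. Consequently,

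$$
\|\theta_k\|^2\le(2^jh)^{-d}\cdot4R_j^2\cdot(9\cdot2^{j/8})^d .
$$

Block $j$ contains at most $2\cdot2^{5j/4}$ intervals. Since $d\ge2$,

$$
\|\theta\|^2\le8d\,(9/h)^d\sum_{j\ge0}2^{j(3/2-7d/8)}\le Cd\,(9/h)^d .
$$

By (10), the initial window contributes at most $4\lambda\|\theta\|^2+4dh\le Cdh$ to the loss. The final window contributes at most $2dh$. This proves property 3. ∎

## D Proof of Lemma 4.4

Two translates of the uniform distribution on $[-r,r]^d$ have total variation distance at most the $\ell_1$ norm of the relative shift divided by $2r$. By (4), the map $(A,a,s)\mapsto P_{S,s}$ is therefore $Cd^2m$-Lipschitz from the maximum norm to total variation. For $0<\eta\le1/2$, the family $\mathcal F$ has an $\eta$-net $\mathcal N$ with

$$
\log|\mathcal N|\le Cd^2\log(Cd^2m/\eta).
$$

From $n$ samples, the minimum distance estimator (Devroye and Lugosi, 2001, Chapter 6) selects $\hat P\in\mathcal N$ with

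$$
\mathbb E\,\mathrm{TV}(\hat P,P)\le3\eta+C\sqrt{\log|\mathcal N|/n}.
$$

Let $u_R^P$ be the field $u^P$, set to zero wherever its norm exceeds $R$. A fourth-moment bound gives $\mathcal L_P(u_R^P)\le Cd^2/R^2$ for every $P$. Also, any field bounded by $R$ satisfies

$$
|\mathcal C_P(u)-\mathcal C_{\hat P}(u)|\le(2R^2+4d)\,\mathrm{TV}(\hat P,P).
$$

Apply these two facts to $\hat u=u_R^{\hat P}$ and to $u_R^P$, and use $V(\hat P)\le\mathcal C_{\hat P}(u_R^P)$. This gives

$$
\mathcal L_P(\hat u)\le Cd^2/R^2+(4R^2+8d)\,\mathrm{TV}(\hat P,P).
$$

Choose $R^2=Cd^2/\epsilon^2$, then $\eta=c\epsilon^4/d^2$, and finally $n\ge\eta^{-2}\log|\mathcal N|$. ∎

## E Final Theoretical Result

**Proof of Theorem 4.2.** Take $\theta_0$ and $B$ from Lemma 4.2. By Markov's inequality, the event

$$
\mathcal E=\{\|\nabla\mathcal L_{P_{S,1}}(\theta_0)\|^2\le2B\}
$$

has probability at least $1/2$. Lemma 4.1 provides $S\in\mathcal E$ with $\mathcal L_{P_{S,1}}(\theta_0)\ge2\epsilon^2$.

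The function $s\mapsto\mathcal L_{P_{S,s}}(\theta_0)$ is continuous on $[0,1]$. Indeed, the training loss is finite and affine in $s$. The function $V(P_{S,s})$ is an infimum, over bounded fields, of finite affine functions. It is therefore concave and upper semicontinuous, and so continuous on the interval.

At $s=0$ the loss is at most $\epsilon^2$. Hence some $s\in(0,1]$ has $\mathcal L_{P_{S,s}}(\theta_0)=2\epsilon^2$. By linearity,

$$
\nabla\mathcal L_{P_{S,s}}(\theta_0)=s\,\nabla\mathcal L_{P_{S,1}}(\theta_0).
$$

Assumption 3.3 and the PL inequality at this point give

$$
\mu\epsilon^2\le\mu\big(\mathcal L_{P_{S,s}}(\theta_0)-\min\mathcal L_{P_{S,s}}\big)\le s^2B\le B .
$$

By (3), $m\epsilon^2\ge c_0d/4$. The three bounds of Lemma 4.2 now give, respectively,

$$
\frac\alpha\mu\ge C^{-d}m^{d+\beta},\qquad 
\frac\alpha\mu\ge\frac{c_0}{12}m^{d-1},\qquad 
\frac{\sigma^2}\mu\ge2\epsilon^2m^d .
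$$

Substituting $m\ge c_0d/(4\epsilon^2)$ proves (a), (b) and (c). ∎

**Proof of Theorem 4.1.** The lower bound is Theorem 4.2(a).

For the upper bound, choose the largest $h=2^{-J}\le1/4$ for which the bound $Cdh$ in Lemma 4.3 is at most $\epsilon^2$. Then $h\ge c\epsilon^2/d$. Strong convexity shows that the minimum is attained and that Assumption 3.1 holds with $\mu=\lambda$. Since $\min(|I|,h)\le h^{1-\beta}|I|^\beta$, Assumption 3.2 holds with $\alpha=12h^{1-\beta}$. Therefore

$$
\frac\alpha\mu=12\,h^{-\beta}(9/h)^d\le\Big(\frac{Cd}{\epsilon^2}\Big)^{d+\beta}. \qquad ∎
$$

## F Intermediate Lemmas

The first lemma is the standard self-bounding inequality; see Srebro et al. (2010).

**Lemma F.1.** *If $F:\mathbb R^p\to[0,\infty)$ is $\alpha$-smooth, then $\|\nabla F\|^2\le2\alpha F$.*

*Proof.* Smoothness gives

$$
0\le F\big(\theta-\nabla F(\theta)/\alpha\big)\le F(\theta)-\frac{\|\nabla F(\theta)\|^2}{2\alpha}. \qquad ∎
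$$

The second lemma shows that the loss is regular in the data point, even when the field has no regularity.

**Lemma F.2.** *Fix $t<1$ and a field $u$ such that $f=\ell_t(u,\cdot)$ is integrable on $[0,1]^d$. Then $f$ is smooth on $(0,1)^d$. If $0<b\le(1-t)/4$ and $z\pm be_i\in(0,1)^d$, then*

$$
|\partial_i^3f(z)|\le13\,b^{-3}\big(1+f(z+be_i)+f(z-be_i)\big).
$$

*Proof.* The value $f(z)$ is finite exactly when $\mathbb E_\xi\|u(X_t,t)\|^2$ is finite. Up to a Gaussian factor in $z$, the latter is the Laplace transform of a positive measure. Its domain is convex and has full measure in the cube, so it contains the open cube. Differentiation under the integral is valid there, and $f$ is smooth.

Put $y=b/(1-t)\le1/4$ and $W=u(tz+(1-t)\xi,t)-(z-\xi)$. Shifting the Gaussian mean shows that

$$
F(s):=f(z+sbe_i)=\mathbb E\Big[\big(\|W\|^2-2syW_i+s^2y^2\big)\,e^{sty\xi_i-s^2t^2y^2/2}\Big].
$$

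Consider this expression for complex $s$ with $|s|\le1$. For either choice of sign,

$$
\big|\|W\|^2-2syW_i+s^2y^2\big|\le(\|W\|+y)^2\le2\|W\mp ye_i\|^2+\tfrac12 .
$$

Moreover,

$$
\big|e^{sty\xi_i-s^2t^2y^2/2}\big|\le e^{1/16}\sum_\pm e^{\pm ty\xi_i-t^2y^2/2}.
$$

Use the matching sign in each summand. It follows that $F$ is holomorphic on the unit disk and satisfies

$$
|F(s)|\le e^{1/16}\big(2F(1)+2F(-1)+1\big).
$$

Cauchy's estimate now gives

$$
b^3|\partial_i^3f(z)|=|F'''(0)|\le12e^{1/16}\big(1+F(1)+F(-1)\big),
$$

and $12e^{1/16}<13$. ∎
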